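# Sharp Limits on the Lambda Discrepancy of Random Memoryless Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

The λ-discrepancy of Allen et al. (2024) tests for partial observability by comparing two TD(λ) fixed points. Its main guarantee is qualitative: in a finite POMDP, if one policy has a nonzero discrepancy, then almost every policy does. How small can the discrepancy of a typical policy be, and when does the guarantee fail altogether? We answer both questions for memoryless policies, with finitely many observations and actions and rewards in $[-1,1]$.

First, let $H=1/(1-\gamma)$ and let $k$ be the number of observation-action pairs. Suppose some policy has discrepancy at least $\kappa$ and gives each reachable pair discounted occupancy at least $\kappa$. Then a uniformly random policy has discrepancy at most $\varepsilon$ with probability at most $8k\varepsilon^{1/D}$, where $D=O(k\log(2H/\kappa))\exp(\pi^2\sqrt{H/8})$, whatever the number of hidden states. We construct finite POMDPs, with $k=8$ and $\kappa$ polynomial in $1/H$, for which this $D$ is optimal up to a factor $O(\log^2H)$. In them, half of all policies have a discrepancy that is doubly exponentially small in $\sqrt H$.

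Second, allow countably many hidden states, weight all timesteps equally, and bound the episode length by a tail function $G$ with finite third moment. The almost-all guarantee holds for all such POMDPs if and only if $\sum_n n^{-3/2}\sqrt{\log(1/G(n))}$ diverges. It survives tails $\exp(-n/\log^2n)$. With tails $\exp(-n/\log^{2+\delta}n)$, the discrepancy can be zero for exactly 99% of policies.

## 1 Introduction

When observations are Markovian, temporal difference (TD) learning and Monte Carlo estimation have the same fixed point. Allen et al. (2024) turn this fact into a diagnostic. They call the gap between two TD(λ) fixed points the *λ-discrepancy*, and they train memory functions by minimizing it.

The gap depends on the agent's policy, so an agent might overlook partial observability by behaving in the wrong way. Theorem 1 of Allen et al. addresses this concern: unless the discrepancy vanishes for every policy, it vanishes only on a set of measure zero. We call this the *almost-all property*. It motivates their tabular algorithm, which draws 100 random policies and keeps the one with the largest discrepancy.

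There are two natural ways to improve that theorem. One is to make it quantitative, since a very small discrepancy cannot be measured. The other is to allow infinitely many hidden states, since the discrepancy is meant for agents that know nothing about the hidden state space. The existing proof inverts matrices indexed by hidden states and appeals to analyticity, and it gives neither improvement.

We find the limit in both directions, for memoryless policies, finite observation and action sets, and bounded rewards. Our contributions are these:

1. We prove a quantitative almost-all theorem for discounted POMDPs that does not depend on the number of hidden states (Theorem 1). It needs one policy with lower bounds on its discrepancy and occupancies. Its exponent depends logarithmically on those bounds and grows like $\exp(\pi^2\sqrt{H/8})$.
2. We construct finite T-mazes showing that this growth is necessary, including the constant $\pi^2/\sqrt8$ (Theorem 2 and Corollary 1). For $\gamma=0.99$, one such maze has discrepancy above $10^{-3}$ for some policies and below $10^{-1200}$ for half of them.
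3. For equally weighted timesteps, we determine exactly which episode-length tails with finite third moment guarantee the almost-all property (Theorem 3). We assume no regularity of the tail.

## 2 Background

A POMDP has a countable set of hidden states, finite sets $\Omega$ of observations and $\mathcal A$ of actions with $|\mathcal A|\ge2$, rewards in $[-1,1]$, and a discount factor $\gamma\in(0,1]$. Let $k=|\Omega||\mathcal A|$, and let $N\le\infty$ be the number of actions in an episode.

We write policies as $p(a\mid\omega)$ and keep $\pi$ for the constant. As in the proof of Allen et al., **policies are memoryless and have full support**. A *uniformly random policy* draws each $p(\cdot\mid\omega)$ independently and uniformly from the simplex.

All policies reach the same set $X$ of observation-action pairs. Let $m=|X|\le k$. Let $\phi_t\in\mathbb R^X$ be the indicator vector of the pair at time $t$ and $r_t$ the reward, both zero for $t\ge N$. Giving time $t$ the weight $\eta^t$ defines the occupancy $o_p=\mathbb E_p\sum_t\eta^t\phi_t$. We consider two weightings.

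- *Discounted weighting* has $\eta=\gamma<1$. This is the weighting in the theory of Allen et al.
- *Equal weighting* has $\eta=1$. This is their weighting when $\gamma=1$, and it is what sampled TD uses for any $\gamma$ if it treats all timesteps alike. Here we assume $\sup_p\mathbb E_pN^3<\infty$.

The TD(λ) fixed point $Q^\lambda_p$ assigns to each pair the weighted mean of the λ-returns that follow it (Sutton, 1988). In other words, $A^\lambda_pQ^\lambda_p=b^\lambda_p$, where

$$
\begin{aligned}
A^\lambda_p&=\mathbb E_p\sum_t\eta^t\phi_t\Big(\phi_t-(1-\lambda)\sum_{n>t}\gamma^{n-t}\lambda^{n-t-1}\phi_n\Big)^{\!\top},\\
b^\lambda_p&=\mathbb E_p\sum_t\eta^t\phi_t\sum_{n\ge t}(\gamma\lambda)^{n-t}r_n .
\end{aligned}\tag{1}
$$

We have $A^\lambda_p=\operatorname{diag}(o_p)(\mathrm{Id}-J)$ for a nonnegative matrix $J$ with row sums at most $\gamma$. So $A^\lambda_p$ is invertible when $\gamma<1$. It is also invertible when $\gamma=1$. In that case, all row sums are below one if $\lambda>0$. If $\lambda=0$, following a terminating episode leads from any row to a row whose sum is below one.

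For fixed distinct $\lambda,\lambda'\in[0,1]$, the λ-discrepancy is

$$\Lambda(p)=\|Q_p^\lambda-Q_p^{\lambda'}\|_\infty .$$

Its zero set does not depend on the choice of norm. For a pair $x$, Cramer's rule gives

$$
g(p):=\det A_p^\lambda\,\det A_p^{\lambda'}\,\big(Q_p^\lambda-Q_p^{\lambda'}\big)(x)
=\det A_p^{\lambda'}\det\tilde A_p^{\lambda}-\det A_p^{\lambda}\det\tilde A_p^{\lambda'},\tag{2}
$$

where $\tilde A$ is $A$ with column $x$ replaced by $b$.

**Complex policies.** The probability of a history is a nonnegative environment factor times $\prod_tp(a_t\mid\omega_t)$. This expression also makes sense for complex $p$ with $\sum_ap(a\mid\omega)=1$. Comparing $|p|$ with its normalization gives the following fact.

> **(C)** If $\sum_a|p(a\mid\omega)|\le\rho$ for every $\omega$, then the histories with $n$ actions have total absolute weight at most $\rho^n$. So do the complete episodes with at most $n$ actions.

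## 3 Hiding Partial Observability

All our examples are T-mazes in which the reliability of the cue depends on what the agent did earlier.

**Definition 1.** A *counting maze* has actions $\pm1$ and four observations: a corridor, two cues, and a junction. An episode has three stages.

1. A hidden variable, drawn at the start, determines a length $M\ge0$. The agent spends $M$ steps in the corridor, whatever its actions. The hidden variable and these actions determine a number $F\in[-1,1]$.
2. An independent fair sign $\sigma$ is shown as a cue for one step.
3. The agent reaches the junction, where action $a$ earns $a\sigma F$ and ends the episode.

All other rewards are zero. The hidden state records what is needed to compute the final reward.

Every memoryless policy earns zero in expectation, while an agent that remembers the cue can profit from $F$. Two features of the policy matter. One is the mean action $v\in(-1,1)$ at the junction. The other is the angle $\theta\in(0,\pi)$ defined by $p(+1\mid\text{corridor})=\cos^2(\theta/2)$.

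**Lemma 1.** *In a counting maze,*

$$\Lambda(p)=\gamma\,|\lambda-\lambda'|\,|v|\,\frac{|\mathbb E_\theta[\eta^MF]|}{\mathbb E[\eta^M]}.$$

*Proof.* Set $Q=0$ at the corridor and the junction. At cue $\sigma$, set $Q=\gamma\lambda v\sigma\,\mathbb E_\theta[\eta^MF]/\mathbb E[\eta^M]$ for both actions. The λ-return from the cue is $\gamma\lambda a\sigma F$, whose weighted mean is this value. From a corridor or junction step, the λ-return is $\sigma$ times a function of the hidden variable, the corridor actions and the junction action. These are jointly independent of $\sigma$, so the weighted mean is zero. Hence $Q=Q_p^\lambda$. ∎

It remains to choose $F$. We expand the desired function of $\theta$ in cosines and let the environment estimate each cosine without bias. For $\xi\in[0,1]$, put

$$I(\xi)=\tfrac12\big[(1+\xi)\log(1+\xi)+(1-\xi)\log(1-\xi)\big]=\sup_{y\ge0}\,(\xi y-\log\cosh y)\le\xi^2 .$$

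**Lemma 2.** *For integers $1\le d\le n$, there is a function $U_{d,n}$ of the number of $+1$'s among $n$ corridor actions such that, for all $\theta$,*

$$\mathbb E_\theta U_{d,n}=\cos d\theta,\qquad |U_{d,n}|\le2\big(1+d/\sqrt n\big)\,e^{nI(d/n)}.$$

*Proof sketch:* The values of $U_{d,n}$ are the Bernstein coefficients of a Chebyshev polynomial. We bound them with Cauchy's formula. See Appendix B.

We also set $U_{0,0}=1$.

## 4 How Small Can the λ-Discrepancy Be?

This section uses discounted weighting, with $H=1/(1-\gamma)$.

### 4.1 A Quantitative Almost-All Theorem

**Definition 2.** For $\kappa\in(0,1]$, a policy $p^*$ is a *$\kappa$-witness* if $\Lambda(p^*)\ge\kappa$ and $o_{p^*}(x)\ge\kappa$ for all $x\in X$.

Every policy with nonzero discrepancy is a $\kappa$-witness for some $\kappa$.

**Theorem 1.** *If a POMDP with discounted weighting has a $\kappa$-witness, then a uniformly random policy $p$ satisfies, for all $\varepsilon>0$,*

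$$\Pr\big(\Lambda(p)\le\varepsilon\big)\le8k\,\varepsilon^{1/D},\qquad D=12k\,\log\!\Big(\frac{4H^5}{\kappa}\Big)\exp\!\Big(\pi^2\sqrt{\tfrac{H+1}8}\Big).$$

*Proof sketch:* Join the witness to $p$ by moving the square roots of the action probabilities along great circles. An imaginary displacement $y$ along this path increases the total absolute weight of the actions by only $O(y^2)$. The discount absorbs this increase for $y$ up to order $1/\sqrt H$, so $g$ is bounded and analytic in a strip of that width. A Harnack-type estimate then limits how quickly $g$ can decay along the strip. See Appendix C.

Letting $\varepsilon\to0$ recovers the almost-all property. The value of $D$ may look wasteful. If episodes were cut off after $H$ steps, $g$ would be a polynomial of degree at most $2kH$, and Remez-type inequalities would give an exponent linear in $H$. We show next that discounting behaves very differently from a cutoff.

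### 4.2 A Matching Example

**Theorem 2.** *Let $\gamma\in[0.9,1)$ and $s\in(0,1/2]$, and put*

$$\beta=\frac{\pi}{2(1+2s)\operatorname{arccosh}(1/\gamma)}.$$

*There is a finite counting maze in which, with discounted weighting, all $\lambda,\lambda'$ and all policies satisfy*

$$\frac{s^3}{40}\,|\lambda-\lambda'|\,|v|\;e^{-\cosh\beta\theta}\;\le\;\Lambda(p)\;\le\;e^{-\cosh\beta\theta}.$$

*Proof sketch:* Let $w=\operatorname{arccosh}(1/\gamma)$. To realize $\cos d\theta$ with a corridor of length $n$, we need rewards of size $\gamma^{-n}|U_{d,n}|$. At $n\approx d/\tanh w$ this is about $e^{wd}$. The periodization of $e^{-\cosh\beta\theta}$ has cosine coefficients that decay slightly faster than $e^{-wd}$, so bounded rewards suffice. See Appendix D.

For example, take $\gamma=0.99$, $s=1/2$ and $\{\lambda,\lambda'\}=\{0,1\}$, so that $\beta\approx5.53$. Policies with small $\theta$ and $|v|$ near one have $\Lambda>10^{-3}$. Every policy with $p(+1\mid\text{corridor})\le1/2$ has $\Lambda\le e^{-2900}<10^{-1200}$. The upper bound holds for all pairs $\lambda,\lambda'$, so adding value functions with other values of λ does not help.

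Letting $s$ shrink with $H$ shows that Theorem 1 has the right dependence on the horizon.

**Corollary 1.** *There is an absolute constant $c>0$ with the following property. For $\{\lambda,\lambda'\}=\{0,1\}$ and every $H\ge10$, some POMDP with $k=8$ and $e^{O(\sqrt H)}$ hidden states has a $cH^{-3/2}$-witness, yet satisfies $\Pr(\Lambda\le\varepsilon)\le8k\varepsilon^{1/D}$ for all $\varepsilon>0$ only if*

$$D\ge\frac{c}{\log H}\,\exp\!\big(\pi^2\sqrt{H/8}\big).$$

For the same POMDPs, Theorem 1 gives $D=O(\log H)\exp(\pi^2\sqrt{H/8})$. The proof is in Appendix D.

## 5 When Can the λ-Discrepancy Be Zero for Most Policies?

In Theorem 1, the weights $\gamma^t$ limit the influence of long histories. With equal weighting, only termination can do so. We now determine how quickly episodes must end.

Let $G(n)=\Pr(N_0>n)$, where $N_0$ takes values in $\{2,3,\dots\}$ and $\mathbb EN_0^3<\infty$. With $\log(1/0)=\infty$, define

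$$\Sigma(G)=\sum_{n\ge1}\frac{\sqrt{\log(1/G(n))}}{n^{3/2}} .$$

**Theorem 3.** *Use equal weighting, any $\gamma\in(0,1]$ and any $\lambda\ne\lambda'$.*

*(i) Suppose $\Sigma(G)=\infty$. In every POMDP with $\Pr_p(N>n)\le G(n)$ for all $p$ and $n$, the discrepancy vanishes either for all policies or only on a set of measure zero.*

*(ii) Suppose $\Sigma(G)<\infty$. For every closed $Z\subseteq[0,\pi]$, there is a counting maze with countably many hidden states, whose episode length has tail exactly $G$ under every policy, such that*

$$\Lambda(p)=0\iff\theta\in Z\ \text{ or }\ v=0 .$$

*If $Z\neq[0,\pi]$, then after lengthening every episode by a constant we can also arrange $\sup_p\Lambda(p)=0.9\,\gamma|\lambda-\lambda'|$.*

*Proof sketch:* Let $\tau(L)$ be the length at which truncating episodes changes $g$ by at most $e^{-L}$. For (i), we show that a bound $|g|\le e^{-L}$ spreads a distance of order $\sqrt{L/\tau(L)}$ through policy space while weakening only to $e^{-L/2}$. If $\Sigma(G)=\infty$, these distances have an infinite sum over $L=2^j$, so a zero set of positive measure spreads everywhere. For (ii), convergence lets us build bump functions whose cosine coefficients decay faster than the estimators of Lemma 2 grow. See Appendix E.

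If $G(n)=\exp(-n/\log^\alpha n)$ for large $n$, the terms of $\Sigma(G)$ are eventually $1/(n\log^{\alpha/2}n)$. The almost-all property is therefore guaranteed exactly when $\alpha\le2$. For $\alpha>2$, taking $Z$ to be an interval gives a POMDP in which exactly 99% of policies have zero discrepancy. Small perturbations of a policy in the interior of that set reveal nothing.

## 6 Related Work

Singh et al. (1994) identified the TD(0) fixed point under partial observability. Allen et al. (2024) introduced the λ-discrepancy and proved the almost-all property for finite models. Their Parity Check environment has zero discrepancy for every policy, and Koepernik et al. (2025) use general value functions to address such failures. Our examples are of a different kind, since some policies do reveal the discrepancy. Müller and Montúfar (2022) and Anderson and Montúfar (2026) study the algebraic geometry of memoryless policies in finite POMDPs. We know of no earlier quantitative almost-all theorem that is independent of the hidden state space.

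The closest mathematical work concerns Bernoulli factories, which simulate an $f(q)$-coin from a $q$-coin (Keane and O'Brien, 1994). Nacu and Peres (2005) show that exponential running-time tails correspond to analytic $f$. We borrow their use of complex probabilities. Holtz et al. (2011) show that polynomial tails correspond to Hölder classes. These results indicate that the almost-all property should hold for exponential tails and fail for polynomial ones. Theorem 3 locates the boundary between the two cases.

Lemma 2 sharpens, in the range we need, the bound $(n+1)e^{d^2/n}$ of Vinayak et al. (2019, Lemma 4.4), and it starts from the same generating function. Their bound would suffice for Theorem 3(ii). Corollary 1 needs the exact exponent $nI(d/n)\approx d^2/(2n)$.

The proof of Theorem 3(i) follows the idea of Beurling's quasi-analyticity theorem, and the bump functions in part (ii) come from the classical infinite-convolution construction. Both are treated by Koosis (1988). Theorem 1 belongs to the family of sublevel-set estimates for polynomials and analytic functions (Carbery and Wright, 2001; Nazarov et al., 2003).

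## 7 Conclusion

With discounted weighting, the almost-all property has a quantitative form that ignores the number of hidden states. Its exponent must grow like $\exp(\pi^2\sqrt{H/8})$, so a random memoryless policy can have a doubly exponentially small discrepancy while another policy has a measurable one. With equal weighting, the property is guaranteed for episode-length tails $\exp(-n/\log^2n)$, and it can fail for any higher power of the logarithm. A useful worst-case detection guarantee must therefore restrict the environment or go beyond uniform sampling of memoryless policies.

## References

- C. Allen, A. Kirtland, R. Y. Tao, S. Lobel, D. Scott, N. Petrocelli, O. Gottesman, R. Parr, M. L. Littman, G. Konidaris. Mitigating partial observability in sequential decision processes via the lambda discrepancy. *NeurIPS*, 2024. arXiv:2407.07333.
- R. A. Anderson, G. Montúfar. The value function semi-algebraic set in partially observable Markov decision processes. arXiv:2606.03048, 2026.
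- A. Carbery, J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.*, 2001.
- J. B. Garnett. *Bounded Analytic Functions*. Academic Press, 1981.
- O. Holtz, F. Nazarov, Y. Peres. New coins from old, smoothly. *Constr. Approx.*, 2011.
- M. S. Keane, G. L. O'Brien. A Bernoulli factory. *ACM Trans. Model. Comput. Simul.*, 1994.
- P. Koepernik, R. Y. Tao, R. Parr, G. Konidaris, C. Allen. General value discrepancies mitigate partial observability in reinforcement learning. Workshop paper, 2025.
- P. Koosis. *The Logarithmic Integral I*. Cambridge University Press, 1988.
- F. J. MacWilliams, N. J. A. Sloane. *The Theory of Error-Correcting Codes*. North-Holland, 1977.
- J. Müller, G. Montúfar. The geometry of memoryless stochastic policy optimization in infinite-horizon POMDPs. *ICLR*, 2022.
- Ş. Nacu, Y. Peres. Fast simulation of new coins from old. *Ann. Appl. Probab.*, 2005.
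- F. Nazarov, M. Sodin, A. Volberg. Local dimension-free estimates for volumes of sublevel sets of analytic functions. *Israel J. Math.*, 2003.
- E. Remez. Sur une propriété des polynômes de Tchebycheff. *Comm. Inst. Sci. Kharkow*, 1936.
- S. Singh, T. Jaakkola, M. Jordan. Learning without state-estimation in partially observable Markovian decision processes. *ICML*, 1994.
- R. S. Sutton. Learning to predict by the methods of temporal differences. *Machine Learning*, 1988.
- R. K. Vinayak, W. Kong, G. Valiant, S. M. Kakade. Maximum likelihood estimation for learning populations of parameters. *ICML*, 2019. arXiv:1902.04553.

## A Limitations

Our examples are worst-case constructions and say nothing about the benchmarks of Allen et al. They concern exact fixed points under memoryless policies, and adding memory may expose a larger discrepancy. Theorem 3(ii) uses infinitely many hidden states, so it does not contradict the original theorem for finite models. We prove that Theorem 1 is sharp in $H$, and we make no such claim for $k$ or $\kappa$.

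## B Proof of Lemma 2 (Estimating Cosines)

The expression

$$\tfrac12\big[(y_1+iy_2)^{n+d}(y_1-iy_2)^{n-d}+(y_1+iy_2)^{n-d}(y_1-iy_2)^{n+d}\big]$$

is a real homogeneous polynomial of degree $2n$ that is even in $y_2$. It therefore equals $P(y_1^2,y_2^2)$, where

$$P(q,q')=\sum_{j=0}^nU(j)\binom njq^jq'^{\,n-j}$$

for some real numbers $U(j)$. At $(y_1,y_2)=(\cos\frac\theta2,\sin\frac\theta2)$ the expression equals $\cos d\theta$. So $U_{d,n}:=U$ has the required mean. Also $|U(0)|=|U(n)|=1$.

For $0<j<n$, put $q=j/n$ and $q'=1-q$. The standard bound $\binom njq^jq'^{\,n-j}\ge(8nqq')^{-1/2}$ (MacWilliams and Sloane, 1977, Ch. 10, Lemma 7) and Cauchy's formula give

$$|U(j)|\le\sqrt{8nqq'}\int_0^1|P(qe^{i\pi u},q')|\,du .$$

With $y_1=\sqrt q\,e^{i\pi u/2}$ and $y_2=\sqrt{q'}$, we have $|y_1\pm iy_2|^2=1\pm z$, where

$$z=2\sqrt{qq'}\,\sin(\pi u/2)\ge2\sqrt{qq'}\,u .$$

Write $\xi=d/n$. By Pinsker's inequality for Bernoulli distributions,

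$$|P(qe^{i\pi u},q')|\le(1+z)^{\frac{n+d}2}(1-z)^{\frac{n-d}2}
=e^{nI(\xi)-n\,\mathrm{KL}\left(\frac{1+\xi}2\,\middle\|\,\frac{1+z}2\right)}\le e^{nI(\xi)-n(z-\xi)^2/2}.$$

Since $|z-\xi|\ge\max(0,\,2\sqrt{qq'}\,u-\xi)$, the integral is at most $e^{nI(\xi)}\big(\xi+\sqrt{\pi/(2n)}\big)/(2\sqrt{qq'})$. Hence $|U(j)|\le(\sqrt2\,d/\sqrt n+\sqrt\pi)\,e^{nI(\xi)}$. ∎

## C Proof of Theorem 1 (Quantitative Almost All)

We begin with a one-dimensional estimate.

**Lemma 3.** *Let $h$ be analytic with $|h|\le1$ on the strip $|\operatorname{Im}t|<\delta$, and let $|h(0)|\ge e^{-K}$ with $K>0$. If $B:=e^{\pi/(2\delta)}\ge e^4$, then*

$$\int_0^1|h(t)|^{-1/(4BK)}\,dt\le4 .$$

*Proof.* The map $\zeta=B^t$ sends the strip onto the right half-plane and $[0,1]$ onto $[1,B]$. Factoring out the Blaschke product of the zeros $\zeta_j$ (Garnett, 1981, Ch. II) gives

$$-\log|h|=u(\zeta)+\sum_j\Gamma_j(\zeta),\qquad\Gamma_j(\zeta)=\log\left|\frac{\zeta+\bar\zeta_j}{\zeta-\zeta_j}\right|\ge0,$$

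where $u\ge0$ is harmonic. By assumption, $u(1)+\sum_j\Gamma_j(1)\le K$.

Let $\zeta\in[1,B]$ not be a zero. Harnack's inequality gives $u(\zeta)\le Bu(1)$. Next,

$$2\Gamma_j(\zeta)=-\log(1-Y_j(\zeta)),\qquad Y_j(\zeta)=\frac{4\zeta\operatorname{Re}\zeta_j}{|\zeta+\bar\zeta_j|^2}.$$

The denominator increases with $\zeta$, so $Y_j(\zeta)\le BY_j(1)\le2B\Gamma_j(1)$. The inequality $-(1-Y)\log(1-Y)\le Y$ gives $2\Gamma_j\le Y_j(1+2\Gamma_j)$. Therefore

$$\Gamma_j(\zeta)\le B\,\Gamma_j(1)\,\big(1+2\Gamma_j(\zeta)\big).$$

Put $q_j=\Gamma_j(1)/K$, so that $\sum_jq_j\le1$. Summing over $j$ and then using convexity, we obtain

$$|h|^{-1/(4BK)}\le\exp\Big(\tfrac14+\sum_jq_j\Gamma_j/2\Big)\le e^{1/4}\Big(1-\sum_jq_j+\sum_jq_je^{\Gamma_j/2}\Big).$$

Write $|\zeta_j|=B^{t_j}$. Since $\log B\ge4$,

$$e^{\Gamma_j}\le\frac{\zeta+|\zeta_j|}{\big|\zeta-|\zeta_j|\big|}=\coth\frac{|t-t_j|\log B}2\le1+\frac1{2|t-t_j|}.$$

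Thus $\int_0^1e^{\Gamma_j/2}dt\le1+\int_0^1(2|t-t_j|)^{-1/2}dt\le3$. Finally, $3e^{1/4}<4$. ∎

**Polar coordinates around the witness.** Represent a policy by the unit vectors $y_\omega=\sqrt{p(\cdot\mid\omega)}$, and let $y^*$ represent the witness $p^*$. Policy space becomes a product of open spherical orthants, which is geodesically convex. The uniform distribution has density proportional to $\prod_{\omega,a}y_{\omega,a}$ with respect to surface measure.

Parametrize each geodesic from $y^*$ so that it first reaches the boundary at $t=1$:

$$y_\omega(t)=\cos(\alpha_\omega t)\,y^*_\omega+\sin(\alpha_\omega t)\,u_\omega .$$

Here $u_\omega$ is a unit vector orthogonal to $y^*_\omega$, and $0\le\alpha_\omega\le\pi/2$. For almost every direction, all $\alpha_\omega$ are positive.

Polar coordinates contribute the factor $t^{|\Omega|(|\mathcal A|-1)-1}$ to the volume element. Each sphere contributes $(\sin(\alpha_\omega t)/(\alpha_\omega t))^{|\mathcal A|-2}$. So, given the direction of a uniformly random policy, the density of $t\in[0,1]$ is proportional to

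$$t^{|\Omega|-1}\prod_\omega\sin(\alpha_\omega t)^{|\mathcal A|-2}\prod_{\omega,a}y_{\omega,a}(t).$$

This is a product of $j\le2k-1$ nonnegative concave functions. Its $j$-th root is concave, so the root lies above the tent function through its maximum. The integral of the product is therefore at least $1/(j+1)$ times its maximum. Hence the conditional density of $t$ is at most $2k$.

**Analytic continuation.** For complex $t$, let $p_t(a\mid\omega)=y_{\omega,a}(t)^2$. Orthogonality gives $\sum_ap_t(a\mid\omega)=1$ and

$$\sum_a|p_t(a\mid\omega)|=|\cos\alpha_\omega t|^2+|\sin\alpha_\omega t|^2=\cosh(2\alpha_\omega\operatorname{Im}t)\le\cosh(\pi\operatorname{Im}t).$$

Take $\delta=\pi^{-1}\sqrt{2/(H+1)}$. On the strip $|\operatorname{Im}t|<\delta$, this sum is at most $e^{1/(H+1)}\le\rho:=1+1/H$. Note that $\gamma\rho=1-H^{-2}$.

Group the terms of (1) by their latest time index $n$. There are $n+1$ such terms, each with coefficient at most $\gamma^n$ in absolute value. By (C), the series converge uniformly on the strip. Each entry of $b$, and the $\ell^1$ norm of each row of $A$, is bounded by

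$$\sum_{n\ge0}(n+1)\gamma^n\rho^{n+1}=\rho H^4\le2H^4 .$$

Each determinant in (2) is therefore at most $(4H^4)^m$ in absolute value. Choose $x$ to attain $\Lambda(p^*)$, and put

$$h(t)=\frac{g(p_t)}{2(4H^4)^{2m}} .$$

Then $h$ is analytic with $|h|\le1$ on the strip, and $|h(t)|\le\Lambda(p_t)$ for $t\in[0,1)$.

**The value at the witness.** The eigenvalues of $J$ have modulus at most $\gamma$. So $|\det A^\lambda_{p^*}|\ge(\kappa/H)^m$, and likewise for $\lambda'$. It follows that

$$|h(0)|\ge\frac\kappa2\Big(\frac{\kappa}{4H^5}\Big)^{2m}\ge e^{-K},\qquad K=3k\log(4H^5/\kappa).$$

Lemma 3 applies with $B=\exp(\pi^2\sqrt{(H+1)/8})\ge e^4$, and $4BK=D$. Combining it with the density bound and averaging over directions gives $\mathbb E\,\Lambda(p)^{-1/D}\le8k$. Markov's inequality completes the proof. ∎

## D Proofs of Theorem 2 and Corollary 1 (Matching Example)

Let $w=\operatorname{arccosh}(1/\gamma)$. Then $w<1/2$ and $\beta\ge\pi/(4w)>1$.

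**The target function.** Define

$$f(\theta)=\sum_{j\in\mathbb Z}e^{-\cosh\beta(\theta-2\pi j)}=\sum_{d\ge0}c_d\cos d\theta .$$

For $\theta\in[0,\pi]$ and $l\ge0$, the indices $j=-l$ and $j=l+1$ both have $|\theta-2\pi j|\ge\theta+2\pi l$. Also $\cosh(y+y')\ge\cosh y+\cosh y'-1$ for $y,y'\ge0$. Hence, on $[0,\pi]$,

$$e^{-\cosh\beta\theta}\le f(\theta)\le2e^{-\cosh\beta\theta}\sum_{l\ge0}e^{1-\cosh2\pi l}\le3e^{-\cosh\beta\theta}.$$

For $d\ge1$ we have $c_d=\frac1\pi\int_{\mathbb R}e^{-\cosh\beta\theta}e^{-id\theta}d\theta$, and $c_0$ is half of this expression. Shift the contour to $\operatorname{Im}\theta=-(1+s)w$. The integrand decays uniformly between the two lines, because $\beta(1+s)w<\pi/2$. Moreover,

$$\cos\big(\beta(1+s)w\big)=\sin\frac{\pi s}{2(1+2s)}\ge\frac s2 .$$

Using $\cosh y\ge|y|$, we get

$$|c_d|\le\frac{e^{-(1+s)wd}}\pi\int_{\mathbb R}e^{-s\beta|\theta|/2}\,d\theta\le\frac{2w}s\,e^{-(1+s)wd}.\tag{3}$$

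Let $d_{\max}=\lceil(\cosh\beta\pi+\log(4/s))/w\rceil$ and $f_0=\sum_{d\le d_{\max}}c_d\cos d\theta$. By (3),

$$|f-f_0|\le(2/s)\,e^{-wd_{\max}}\le\tfrac12e^{-\cosh\beta\pi}.$$

So on $[0,\pi]$,

$$\tfrac12e^{-\cosh\beta\theta}\le f_0(\theta)\le4e^{-\cosh\beta\theta}.\tag{4}$$

**The maze.** The hidden variable is $d\in\{0,\dots,d_{\max}\}$, drawn with probability $\nu(d)\propto e^{-swd/2}$. Then

$$\nu(d)\ge(1-e^{-sw/2})\,e^{-swd/2}\ge\tfrac{sw}3\,e^{-swd/2}.\tag{5}$$

Set

$$M=n_d:=\lceil d/\tanh w\rceil,\qquad F=\frac{s^3}{18}\cdot\frac{c_d\,U_{d,n_d}}{\nu(d)\,\gamma^{n_d}} .$$

The hidden state stores $d$, the time, the number of $+1$'s, and $\sigma$ once it is drawn. There are $O(d_{\max}^3/w^2)$ states. By Lemma 2,

$$\mathbb E_\theta[\gamma^MF]=\tfrac{s^3}{18}f_0(\theta).\tag{6}$$

**The rewards are bounded.** For $d\ge1$, the quantity $nI(d/n)=\sup_{y\ge0}(dy-n\log\cosh y)$ decreases in the real variable $n\ge d$. At $n'=d/\tanh w$, the supremum is attained at $y=w$ and equals $dw+n'\log\gamma$. We have $n'\le n_d\le n'+1$ and $d/\sqrt{n_d}\le\sqrt{dw}$. So Lemma 2 gives

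$$\gamma^{-n_d}|U_{d,n_d}|\le\tfrac2\gamma\big(1+\sqrt{dw}\big)e^{dw}\le3\big(1+\sqrt{dw}\big)e^{dw}.$$

This also holds for $d=0$. Together with (3) and (5), it yields

$$|F|\le s\big(1+\sqrt{dw}\big)e^{-swd/2}\le s+\sqrt{s/e}<1 .$$

**The discrepancy.** Since $\log\cosh w\le w\tanh w$, we have $\gamma^{n_d}\ge\gamma e^{-dw}$. Truncating the geometric distribution of $d$ only increases the mean of $e^{-dw}$. Therefore

$$1\ge\mathbb E[\gamma^M]\ge\gamma\,\frac{1-e^{-sw/2}}{1-e^{-(1+s/2)w}}\ge0.9\cdot\frac{sw/3}{5w/4}\ge\frac s5 .\tag{7}$$

Substituting (4), (6) and (7) into Lemma 1 proves Theorem 2. ∎

**Proof of Corollary 1.** Take $s=H^{-1/2}$. From $1+w^2/2\le\cosh w\le e^{w^2/2}$ we get

$$\sqrt{2/H}\le w\le\sqrt{2/(H-1)}.$$

So $\beta=O(\sqrt H)$, the maze has $e^{O(\sqrt H)}$ states, and

$$\beta\pi\ge\pi^2(1-2s)\sqrt{(H-1)/8}=\pi^2\sqrt{H/8}-O(1).\tag{8}$$

Put $q=\sin^2(1/(2\beta))$, which is at least a constant times $1/H$. Consider the policy with $\theta=1/\beta$, $v=1/2$ and uniform actions at the cues. Its discrepancy is at least $s^3e^{-\cosh1}/80$. Each corridor pair has occupancy at least $(1-\nu(0))q\ge q/3$. By (7), every other pair has occupancy at least $\gamma s/20$. This policy is therefore a $cH^{-3/2}$-witness for a small absolute constant $c$.

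A uniformly random policy has $\theta\ge\pi-1/\beta$ with probability $q$. On that event, $\Lambda\le\varepsilon:=e^{-\cosh(\beta\pi-1)}$. The inequality $q\le64\,\varepsilon^{1/D}$ forces

$$D\ge\frac{\cosh(\beta\pi-1)}{\log(64/q)},$$

and (8) completes the proof. ∎

## E Proof of Theorem 3 (Episode-Length Threshold)

### E.1 The Divergent Case

Suppose that $\Lambda$ vanishes on a set of positive measure and that $\Lambda(p^*)\ne0$. Choose $x$ in (2) so that $g(p^*)\neq0$. We derive a contradiction. Below, constants may depend on everything except $n$, $L$ and the point of evaluation.

**Reduction to a segment.** Polar coordinates around $p^*$ give an affine segment of policies $p_z$, $z\in[0,1]$, with $p_1=p^*$, such that $E=\{z\in[0,1]:g(p_z)=0\}$ has positive length. Write $g(z)=g(p_z)$.

Take a Lebesgue density point $z_0\in E\cap(0,1)$. Choose $r_0\in(0,z_0)$ so small that $E$ covers at least half of $[z_0-r,z_0]$ for every $r\le r_0$, and $p_z$ has full support for $z\in[-r_0,1+r_0]$.

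For $q>0$ and real $q'$ we have $|q+iq'|\le q+q'^2/(2q)$. So for $u\in[-r_0,1+r_0]$ and real $y$,

$$\sum_a|p_{u+iy}(a\mid\omega)|\le1+Cy^2 .$$

**Truncation.** Insert the indicator of $\{N\le n\}$ into the expectations in (1), and let $g_n(z)$ be the resulting right-hand side of (2). It is a polynomial in $z$.

The random variables in (1) have entries bounded by $2N^2$. Hölder's inequality gives

$$\mathbb E_p[N^2;\,N>n]\le(\mathbb EN_0^3)^{2/3}\,G(n)^{1/3}.$$

The right-hand side of (2) is a homogeneous polynomial of degree $2m$ in the entries. Using (C) for the second bound, we obtain

$$|g-g_n|\le C\,G(n)^{1/3}\ \text{ on }[0,1],\qquad|g_n(u+iy)|\le C\big(n^2e^{Cny^2}\big)^{2m}.$$

Let $\tau(L)=\min\{n\ge1:G(n)\le e^{-4L}\}$. Markov's inequality gives $\tau(L)\le Ce^{4L/3}$. Put $w_L=\min\{r_0,\sqrt{L/\tau(L)}\}$. Then there is a constant $C_1>0$ such that, for all large $L$,

$$|g-g_{\tau(L)}|\le e^{-L}\ \text{ on }[0,1],\qquad|g_{\tau(L)}|\le e^{C_1L}\ \text{ within distance }w_L\text{ of }[0,1].\tag{9}$$

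**The widths have an infinite sum.** Since $\sum_{n\ge\tau}n^{-3/2}\le3\tau^{-1/2}$,

$$3\sum_{j\ge0}\sqrt{\frac{2^j}{\tau(2^j)}}\;\ge\;\sum_{n\ge1}n^{-3/2}\sum_{j\ge0:\ 4\cdot2^j\le\log(1/G(n))}2^{j/2}.$$

For large $n$, the inner sum is at least $\sqrt{\log(1/G(n))/8}$. So $\Sigma(G)=\infty$ makes the left side infinite. Capping the terms at $r_0$ preserves divergence, so $\sum_jw_{2^j}=\infty$.

**One step of propagation.** Put $R=e^{10(C_1+1)}$. We claim that for all large $L$ and all $u\in[z_0,1]$,

$$|g|\le e^{-L}\text{ on }[z_0,u]\quad\Longrightarrow\quad|g|\le e^{-L/2}\text{ on }\big[z_0,\min\{1,u+w_L/R\}\big].\tag{10}$$

Let $r=w_L/R$, and let $P$ be the Taylor polynomial of $g_{\tau(L)}$ at $u$ of degree $\lfloor L/10\rfloor$. By (9) and Cauchy's estimates, on $[u-r,u+r]$ we have

$$|P-g_{\tau(L)}|\le2e^{C_1L}R^{-L/10}=2e^{-L}.$$

The set $E\cup[z_0,u]$ covers at least half of $[u-r,u]\subseteq[0,1]$. Hence $|P|\le4e^{-L}$ on at least a quarter of $[u-r,u+r]$.

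The inequality of Remez (1936) states that a real polynomial $P$ of degree at most $l$ satisfies $\sup_T|P|\le(4|T|/|T'|)^l\sup_{T'}|P|$ for every interval $T$ and every subset $T'\subseteq T$ of positive measure. So on $[u,u+r]\cap[0,1]$,

$$|g|\le4\cdot16^{L/10}e^{-L}+3e^{-L}.$$

For large $L$ this is at most $e^{-L/2}$, which proves (10).

**Conclusion.** Fix a large $j$, and choose $j'\ge j$ with $\sum_{l=j}^{j'}w_{2^l}\ge R$. Start from $u=z_0$, where $g=0$, and apply (10) with $L=2^{j'},2^{j'-1},\dots,2^j$ in turn. The interval reaches $1$, so $|g(1)|\le\exp(-2^{j-1})$. Letting $j\to\infty$ gives $g(p^*)=0$, a contradiction. ∎

### E.2 The Convergent Case

Let the hidden variable be the corridor length $M=N_0-2$, so that the episode length is $N_0$. The hidden state stores $M$ and the history, so there are countably many states. By Lemma 1, it suffices to find a bounded $F$ whose mean vanishes in $(0,\pi)$ exactly on $Z$.

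**Estimators for all frequencies.** Put $\ell(n)=1+\log(1/\Pr(M\ge n))$. It is finite and nondecreasing, and $\sum_nn^{-3/2}\sqrt{\ell(n)}<\infty$.

For $d^2\ge\ell(1)$, let $n_d$ be the largest $n$ with $n\ell(n)\le d^2$. This sequence is nondecreasing, and $n_d\le n$ implies $d^2<(n+1)\ell(n+1)$. Hence

$$\sum_d\frac1{n_d}=\sum_{n\ge1}\frac{\#\{d:n_d\le n\}}{n(n+1)}\le\sum_{n\ge1}\frac{\sqrt{(n+1)\ell(n+1)}}{n(n+1)}<\infty .$$

Monotonicity and summability give $d/n_d\to0$. So $n_d\ge d$ from some index $d_0$ onward. Set $n_d=d$ for $d<d_0$, which keeps the sequence nondecreasing.

Apply Lemma 2 to the first $n_d$ corridor actions, and define $V_0=1$ and

$$V_d=\frac{\mathbf 1[M\ge n_d]}{\Pr(M\ge n_d)}\,U_{d,n_d}\qquad(d\ge1).$$

Then $\mathbb E_\theta V_d=\cos d\theta$. For $d\ge d_0$ we have $\ell(n_d)\le d^2/n_d$, and so $\|V_d\|_\infty\le4d\exp(2d^2/n_d)$.

The function $\psi(d)=4\sum_{l=1}^dl/n_l+3\log d$ is increasing and is at least $2d^2/n_d+3\log d$. Using $\sum_{d\ge l}d^{-2}\le2/l$ for the second sum, we get

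$$\sum_{d\ge1}e^{-\psi(d)}\|V_d\|_\infty<\infty,\qquad\sum_{d\ge1}\frac{\psi(d)}{d^2}<\infty .\tag{11}$$

**A bump function.** Let $m_j=\lceil\psi(2^{j+1})\rceil$. By (11) and monotonicity, $\sum_jm_j2^{-j}<\infty$.

Fix $\delta\in(0,\pi)$. Let $Y$ be a sum of independent random variables that includes, for each $j\ge j_0$, exactly $2m_j$ variables uniform on $[-e2^{-j},e2^{-j}]$. For large $j_0$ we have $|Y|\le\delta/2$. The coefficients

$$y_d:=\mathbb E\cos dY=\prod_{j\ge j_0}\left(\frac{\sin(e2^{-j}d)}{e2^{-j}d}\right)^{2m_j}$$

are nonnegative. If $2^j\le d<2^{j+1}$ with $j\ge j_0$, then $y_d\le e^{-2m_j}\le e^{-\psi(d)}$.

The function $\chi(\theta)=1+2\sum_{d\ge1}y_d\cos d\theta$ is therefore continuous, and it equals $2\pi$ times the density of $Y$ modulo $2\pi$. It is nonnegative, positive at $0$, and zero for $\delta\le|\theta|\le\pi$.

**Prescribing the zero set.** For $\theta_0\in(0,\pi)\setminus Z$, choose $\delta$ with $(\theta_0-\delta,\theta_0+\delta)\subseteq(0,\pi)\setminus Z$. By (11), the series

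$$2+4\sum_{d\ge1}y_d\cos(d\theta_0)\,V_d$$

converges absolutely in the supremum norm. Its mean is $\chi(\theta-\theta_0)+\chi(\theta+\theta_0)$, which is nonnegative, positive near $\theta_0$, and zero on $Z$.

Countably many of these neighborhoods cover $(0,\pi)\setminus Z$. Scale the $l$-th series, $l\ge1$, so that the supremum norms of its terms sum to at most $2^{-l}$, and add the results. This gives

$$F=\sum_{d\ge0}c_dV_d,\qquad\sum_{d\ge0}|c_d|\,\|V_d\|_\infty\le1 .$$

Its mean $f(\theta)$ is zero on $Z$ and positive on $(0,\pi)\setminus Z$, as required.

**Making the discrepancy large.** If $Z\ne[0,\pi]$, rescale the coefficients so that $\max f=0.9$. Choose $d_1$ with $\sum_{d>d_1}|c_d|\|V_d\|_\infty\le0.02$. Then $\sum_{d\le d_1}c_d\cos d\theta=P(\cos\theta)$ for a polynomial $P$ with $|P|\le0.92$ on $[-1,1]$.

Add $n\ge d_1$ further steps to the corridor, and let $\bar a$ be the average of the actions taken on them. Each action has mean $\cos\theta$. For $l\le d_1$, the average product of $l$ distinct added actions has mean $\cos^l\theta$. It differs from $\bar a^{\,l}$ by at most $l^2/n$, because $l$ independent uniform indices collide with probability at most $l^2/(2n)$.

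Substituting these averages for the monomials of $P$ gives an unbiased estimator of $P(\cos\theta)$. For large $n$, its absolute value is at most $0.98$. Adding $\sum_{d>d_1}c_dV_d$, computed from the original corridor steps, gives a new $F\in[-1,1]$ with mean $f$. By Lemma 1, the zero set is unchanged and $\sup_p\Lambda(p)=0.9\,\gamma|\lambda-\lambda'|$. ∎
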